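# Generalization Error Bounds by Splitting the Unlabeled Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Kääriäinen's semi-supervised generalization error bound for the empirical center of the version space. The original proof cites a Rademacher penalization theorem, which rests on symmetrization with a ghost sample and on McDiarmid's inequality. Our proof needs neither. The signs in the penalty divide the unlabeled sample into two parts, and each part serves as a test set for a single function chosen on the other. Adding the two test set bounds gives the theorem. The argument is self-contained, works for every fixed choice of signs, and lowers the constant in the confidence term from $3/\sqrt2$ to $1$.

## 1 Introduction

We work in the *semi-supervised model* of Kääriäinen [1]. A pair $(X,Y)$ has an unknown distribution on $\mathcal X\times\mathcal Y$. The data consist of a *labeled sample* $(X_1,Y_1),\dots,(X_n,Y_n)$ of copies of $(X,Y)$ and an *unlabeled sample* $X_{n+1},\dots,X_{n+m}$ of copies of $X$, all independent. We want an upper bound on the *generalization error* $\epsilon(f)=\mathbb P(f(X)\ne Y)$ of a learned classifier $f$. The bound should be computable from the data and may fail with a given probability $\delta\in(0,1)$.

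Unlabeled data enters through the *disagreement probability* and its empirical version,
$$d(f,g)=\mathbb P(f(X)\neq g(X)),\qquad \hat d(f,g)=\frac1m\sum_{j=1}^m \mathbb 1[f(X_{n+j})\ne g(X_{n+j})].$$
In the *realizable case*, the labels are assigned by an unknown *target* $f_0$ from a known class $F$. The *version space* $F_0$ consists of the members of $F$ that fit the labeled sample without error, so $f_0\in F_0$. An *empirical center* is a classifier $\hat f\in F_0$ that minimizes $\sup_{g\in F_0}\hat d(f,g)$.

Given independent uniform signs $\sigma_1,\dots,\sigma_m\in\{\pm1\}$, independent of the data, the *Rademacher penalty* of a class $H$ of functions on $\mathcal X$ is
$$R_m(H)=\sup_{h\in H}\Big|\frac1m\sum_{j=1}^m\sigma_j\big(1-2h(X_{n+j})\big)\Big|.$$
Let $H_0=\{\mathbb 1[g'\ne g]\mid g',g\in F_0\}$. Theorem 3 of [1] states that for every labeled sample, with probability at least $1-\delta$ over the unlabeled sample and the signs,
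$$\epsilon(\hat f)\le\inf_{f\in F_0}\sup_{g\in F_0}\hat d(f,g)+R_m(H_0)+\frac3{\sqrt2}\sqrt{\frac{\ln(2/\delta)}m}.\tag{1}$$
We take this to be the main theorem of [1], since it is the result from which that paper deduces that unlabeled data provably helps. When the penalty vanishes as $m$ grows, the guarantee tends to the radius of the version space, whereas an arbitrary consistent classifier is only guaranteed the diameter. See [2, Sect. 3.2] for a later account.

The difficulty in (1) is that $\hat f$ depends on the same points that are used to estimate $d$. In [1] this is handled by citing a uniform convergence theorem from the theory of Rademacher penalization [3, 4]. The shortest earlier proof of that theorem known to us has four steps:

1. Introduce a ghost sample and apply Jensen's inequality.
2. Exchange real and ghost points according to the signs, to show that the largest deviation minus the penalty has nonpositive expectation.
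3. Check that this difference changes by at most $3/m$ when one point and its sign change.
4. Apply McDiarmid's inequality [5], which is proved by a martingale decomposition and a conditional form of Hoeffding's estimate.

Symmetrization and McDiarmid's inequality remain the route taken in recent expositions [6, Theorem 9.5]. Variance-sensitive refinements, which can be tighter than the bound we prove, use still stronger concentration inequalities [7].

We replace all four steps by a test set bound for one fixed function, used twice. Two earlier ideas are close to ours. Fixing a function that witnesses a large deviation and then testing it on independent points is the device behind the symmetrization lemma of Vapnik and Chervonenkis [8]. Comparing two parts of the observed sample is the idea of the *maximum discrepancy* penalty of Bartlett, Boucheron, and Lugosi [9]. They use equal halves, and their analysis again goes through a ghost sample and McDiarmid's inequality (see also [10, Sect. 23.6.2]).

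Our contribution is to apply the first idea inside the observed sample, in both directions, and to center the sum over each part using the size of the *other* part. This makes every split admissible, so the randomness of the signs is never used. We have not found this argument in the literature.

Section 2 proves the test set bound and Section 3 derives (1) from it. Section 4 relates the argument to the cross-validation bound of [1].

## 2 Test Set Bounds

For $h\colon\mathcal X\to[0,1]$ and $I\subseteq\{1,\dots,m\}$, write
$$\mu(h)=\mathbb E\,h(X),\qquad h(I)=\sum_{j\in I}h(X_{n+j}).$$
As is implicit in [1], all functions and suprema are assumed measurable. The only concentration result we need is Hoeffding's inequality [11], whose standard proof we include.

**Lemma 1.** *Fix $h$, $I$, and $L>0$. With probability at least $1-e^{-L}$,*
$$|I|\,\mu(h)\le h(I)+\sqrt{|I|L/2}.$$

*Proof.* The claim is trivial if $I$ is empty. Otherwise, let $\psi(\lambda)=\ln\mathbb E\,e^{\lambda(\mu(h)-h(X))}$. Then $\psi(0)=\psi'(0)=0$. Also $\psi''\le1/4$, because $\psi''(\lambda)$ is the variance of $h(X)\in[0,1]$ under a reweighted distribution. Hence $\psi(\lambda)\le\lambda^2/8$. For $t>0$, Markov's inequality with $\lambda=4t/|I|$ gives
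$$\mathbb P\big(|I|\mu(h)-h(I)>t\big)\le e^{|I|\lambda^2/8-\lambda t}=e^{-2t^2/|I|}.$$
Take $t=\sqrt{|I|L/2}$. $\square$

## 3 The Realizable Case

We first prove a bound for an arbitrary split of the unlabeled sample. We then specialize it to the split given by the signs and discuss some consequences.

### 3.1 Bound for a General Split

Partition $\{1,\dots,m\}$ into sets $A$ and $B$, either of which may be empty. For a nonempty class $H$ of functions from $\mathcal X$ to $[0,1]$, let
$$\Delta(A,B)=\sup_{h\in H}\big(h(B)-h(A)\big).$$
Since $|A|+|B|=m$, the deviation we want to control can be written as
$$m\mu(h)-\sum_{j=1}^m h(X_{n+j})=\Big(|B|\mu(h)-h(A)\Big)+\Big(|A|\mu(h)-h(B)\Big).\tag{2}$$
The first bracket does not depend on the points in $B$, and its unknown term $|B|\mu(h)$ is exactly what those points estimate. So we can maximize it and then test the maximizer on $B$. The second bracket is symmetric.

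**Theorem 1.** *Fix $H$ and the partition $A,B$. With probability at least $1-\delta$, every $h\in H$ satisfies*
$$\mu(h)-\frac1m\sum_{j=1}^m h(X_{n+j})\le\frac{\Delta(A,B)+\Delta(B,A)}m+\sqrt{\frac{\ln(2/\delta)}m}.$$

*Proof.* Let $L=\ln(2/\delta)$. Condition on the points in $A$, and choose $a\in H$ to maximize $|B|\mu(a)-a(A)$. Now $a$ is a fixed function, and the points in $B$ are still independent copies of $X$. By Lemma 1, with probability at least $1-\delta/2$ we have $|B|\mu(a)\le a(B)+\sqrt{|B|L/2}$. Subtracting $a(A)$ gives
$$\sup_{h\in H}\big(|B|\mu(h)-h(A)\big)\le\Delta(A,B)+\sqrt{|B|L/2}.\tag{3}$$
(If there is no maximizer, take $a$ within $\gamma$ of the supremum. This gives (3) with an extra $\gamma$ on the right, and these events decrease to (3) as $\gamma\downarrow0$.) Since (3) has probability at least $1-\delta/2$ for every value of the points in $A$, the same is true unconditionally.

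The same argument applies with $A$ and $B$ exchanged, so both inequalities hold with probability at least $1-\delta$. Add them, use (2) and $\sqrt{|A|/2}+\sqrt{|B|/2}\le\sqrt m$, and divide by $m$. $\square$

The event (3) does not mention $a$, so no measurable choice of $a$ is required. The dependence of $a$ on the unknown distribution is harmless for the same reason.

### 3.2 Bound in Terms of the Rademacher Penalty

A sequence of signs is just a partition of the sample, so it remains only to translate the notation. The last step, which compares the learned classifier with the target, is that of [1].

**Theorem 2.** *In the realizable case, fix any labeled sample and any signs $\sigma_1,\dots,\sigma_m$. With probability at least $1-\delta$ over the unlabeled sample, every $f\in F_0$ satisfies*
$$\epsilon(f)\le\sup_{g\in F_0}\hat d(f,g)+R_m(H_0)+\sqrt{\frac{\ln(2/\delta)}m}.$$
*In particular, (1) holds, even with $1$ in place of $3/\sqrt2$.*

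*Proof.* Let $A=\{j\mid\sigma_j=1\}$ and $B=\{j\mid\sigma_j=-1\}$. The sum in the definition of the penalty is
$$r(h)=\sum_{j=1}^m\sigma_j\big(1-2h(X_{n+j})\big)=|A|-|B|+2\big(h(B)-h(A)\big).$$
Hence, for any class $H$,
$$\Delta(A,B)+\Delta(B,A)=\tfrac12\Big(\sup_H r-\inf_H r\Big)\le\sup_H|r|=mR_m(H).\tag{4}$$

Apply Theorem 1 to $H_0$, which is determined by the labeled sample. For $f\in F_0$, the function $h=\mathbb 1[f\ne f_0]$ belongs to $H_0$. Its expectation is $\epsilon(f)$, and its sample average is $\hat d(f,f_0)\le\sup_{g\in F_0}\hat d(f,g)$. Together with (4), this proves the first claim. For the second, take $f=\hat f$ and average the failure probability over the signs. $\square$

### 3.3 Properties of the Bound

Nothing has been lost relative to [1]. The class $F$ and the label set are arbitrary, the penalty has the same coefficient, and it is computed from a single sequence of signs. The labeled points need not be randomly drawn, as long as they are labeled by $f_0$ and chosen independently of the unlabeled sample.

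The proof also clarifies the role of the signs. The bound is *valid* for any signs chosen independently of the unlabeled sample. Choosing them at random is only a way to make the penalty *small*.

Finally, the argument recovers the whole two-sided uniform convergence result that is quoted as Theorem 2 in [1], again with the smaller constant.

**Corollary 1.** *Fix a nonempty class $H$ of functions from $\mathcal X$ to $[0,1]$ and any signs. With probability at least $1-\delta$,*
$$\sup_{h\in H}\Big|\mu(h)-\frac1m\sum_{j=1}^m h(X_{n+j})\Big|\le R_m(H)+\sqrt{\frac{\ln(2/\delta)}m}.$$

*Proof.* Apply Theorem 1 and (4) to $H\cup\{1-h\mid h\in H\}$. Replacing $h$ by $1-h$ negates both the deviation and $r(h)$, so the enlarged class has the same penalty as $H$. $\square$

## 4 Relation to the General Case

For the case without a target function, Kääriäinen gives a second method, based on randomized classifiers [1, Theorem 8]. Related bounds have recently been used to certify deep networks [12]. Let $f_1,\dots,f_k$ be the classifiers produced by $k$-fold cross-validation, and let $f_{\rm final}$ be learned from all the labeled data. The triangle inequality gives
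$$\epsilon(f_{\rm final})\le\frac1k\sum_{i=1}^k\epsilon(f_i)+\frac1k\sum_{i=1}^k d(f_i,f_{\rm final}).$$
Each $\epsilon(f_i)$ is bounded by a binomial test set bound on the fold that $f_i$ did not see. The last term is bounded in the same way on the unlabeled sample, with a random $i$ drawn for each point. That proof is already elementary, and we claim no simplification of it.

Section 3 shows that the realizable case needs no heavier tools. The proof of Theorem 1 is itself a two-fold cross-validation on the unlabeled sample, in which the "learning algorithm" returns the maximizer of a bracket in (2). Thus both methods of [1] come down to a union bound over a few test set bounds.

## 5 Future Work

The best constant in front of the square root in Theorem 1 lies between $1/\sqrt2$ and $1$. For the lower limit, let $H$ consist of one indicator with mean $1/2$, so that $\Delta(A,B)+\Delta(B,A)=0$. Then apply the central limit theorem and let $\delta\to0$. We do not know the exact value.

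It would also be interesting to replace Lemma 1 by a variance-sensitive test set bound, since disagreement probabilities are small on a small version space.
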